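# Shattered Trees and the Variance-Dependent Minimax Regret of Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive experiments that end by recommending a policy from a given class, when the outcome variances are a given function of the context. Kato, Okumura, Ishihara and Kitagawa (2024) bound the minimax regret from below in terms of the variances on a shattered set. We determine how far a bound of this kind can be improved. For $K$ arms and Natarajan dimension at most $M$, we construct two classes with the same shattered sets and the same variances whose minimax regrets differ by a factor of order $\sqrt{\log M\log K}$. No class exceeds the shattered-set benchmark by more. With unbounded $M$, the two classes even have different rates in the sample size. For two arms we give a stronger lower bound, based on the overlap of two random paths in a shattered tree. It is within a factor $O(\sqrt{\log\log M})$ of the minimax regret for every class and every variance function, and this factor is also best possible.

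## 1 Introduction

A decision-maker observes $T$ experimental units in sequence, assigns one of $K$ treatment arms to each, and then recommends a policy from a class $\Pi$. The loss is the expected simple regret relative to the best policy in $\Pi$. We ask how this loss depends jointly on the class and on the conditional standard deviations $\sigma_a(x)$. Write $s(x)^2=\sum_a\sigma_a(x)^2$.

Kato et al. (2024) fix the class and the variance function, and let nature choose the context distribution $\zeta$. They take $\zeta$ uniform on a shattered set $S$ of maximal size $M$ and obtain a lower bound of order

$$
\frac1{\sqrt{MT}}\sum_{x\in S}s(x)\ \le\ \sqrt{\frac VT},
\qquad\text{where}\quad V=\sup_{S'\text{ shattered}}\ \sum_{x\in S'}s(x)^2 .
$$

For two arms, their upper bound has order $\sqrt{M/T}\,\mathbb E_\zeta[s(X)]$. The two expressions agree at this particular $\zeta$. Over all $\zeta$, however, the second reaches $\sqrt{M/T}\sup_x s(x)$, which can be larger by a power of $M$. This leaves the worst-case regret of a given class under given variances undetermined.

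With two arms and constant variances, a shattered set is least favorable up to a constant. It is therefore natural to expect the answer $\sqrt{V/T}$. We show that this is wrong, and that no other function of the shattered sets and variances is right. When variances span many scales, the choices a policy makes on noisy contexts can determine which quieter contexts it is free to treat. The difficulty then accumulates across scales, although no shattered set has much weight on more than a few of them. Shattered trees, which come from online learning, detect this accumulation even though the contexts here are i.i.d.

**Contribution.** Let $\mathcal R$ be the asymptotic minimax regret, multiplied by $\sqrt T$ and maximized over $\zeta$.

1. For every $K$, two classes with identical shattered sets can have $\mathcal R\lesssim\sqrt V$ and $\mathcal R\gtrsim\sqrt{V\log M\log K}$. Every class has $\mathcal R\lesssim\sqrt{V\log(2M)\log K}$.
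2. For $K=2$ we define the *tree overlap* $D\ge V$. We prove, for every class and variance function,
$$
\tfrac19\sqrt D\ \le\ \mathcal R\ \lesssim\ \sqrt{D\log\log(4M)} .
$$
3. Some classes attain this upper bound, so the iterated logarithm cannot be removed.

The lower bounds hold for all adaptive strategies. They do not need the null consistency condition of Kato et al.

**Organization.** Section 2 sets up the problem. Section 3 states the lower bounds, Section 4 gives the strategies, and Section 5 states the upper bounds. Appendix A discusses earlier work, and Appendices B–D contain the proofs.

## 2 Problem Setting

### 2.1 Outcomes and Bandit Model

Fix a context set $\mathcal X$, functions $\sigma_a:\mathcal X\to(0,\infty)$ for $a\in[K]$, and a constant $B\ge2$. All context distributions $\zeta$ have finite support. The model $\mathcal P_\zeta$ consists of the laws $P$ of $(Y^1,\dots,Y^K,X)$ such that $X\sim\zeta$ and

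$$
\operatorname{Var}_P(Y^a\mid X=x)=\sigma_a(x)^2,\qquad
\mathbb E_P[(Y^a)^4\mid X=x]\le B^4\sigma_a(x)^4 .
$$

Let $\mu_a(x)=\mathbb E_P[Y^a\mid X=x]$. Gaussian outcomes with $|\mu_a(x)|\le\sigma_a(x)$ satisfy the moment condition.

Kato et al. instead allow sub-Gaussian outcomes with arbitrary means. Without some bound on the means the worst-case regret can be infinite, since a context may go unobserved. Our lower bounds use only Gaussian outcomes, so they also hold in their model.

### 2.2 Experiment and Strategy

In round $t\in[T]$, an independent unit is drawn from $P$. The decision-maker sees $X_t$, chooses $A_t$ using $X_t$ and the past, and observes $Y_t=Y_t^{A_t}$. After round $T$, the decision-maker recommends $\widehat\pi\in\Pi$, where $\Pi\subseteq[K]^{\mathcal X}$ contains at least two policies. Both rules may be randomized. An *improper* strategy may recommend any map from $\mathcal X$ to $[K]$.

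### 2.3 Minimax Regret

Let $Q(\pi)=\sum_x\zeta(x)\mu_{\pi(x)}(x)$ and $R(\widehat\pi)=\max_{\pi\in\Pi}Q(\pi)-Q(\widehat\pi)$. Define

$$
\mathcal R_T(\Pi,\zeta)=\inf_{\text{strategies}}\ \sup_{P\in\mathcal P_\zeta}\mathbb E_P[R(\widehat\pi)],
\qquad
\mathcal R(\Pi)=\sup_\zeta\ \limsup_{T\to\infty}\sqrt T\,\mathcal R_T(\Pi,\zeta).
$$

Strategies in the infimum may depend on $\zeta$ and $\sigma$.

**Notation.** The constants $c,C,M_0$ and those hidden in $\lesssim,\gtrsim,\asymp$ are positive and universal. In particular, they do not depend on $B$. Entropy $H$ is measured in nats. The variables $g_x$ and $g_{x,a}$ are independent standard Gaussians. When $K=2$, we identify $\pi$ with $f=\mathbf 1[\pi=2]\in\{0,1\}^{\mathcal X}$.

## 3 Regret Lower Bounds

### 3.1 Variance-Weighted Complexity of a Policy Class

**Definition 3.1 (Shattered variance).** A finite set $S$ is *shattered* if one can name two distinct arms at each $x\in S$ so that all $2^{|S|}$ selections are realized by policies in $\Pi$. The Natarajan dimension $d_{\mathrm N}(\Pi)$ is the supremum of $|S|$ over shattered sets. The *shattered variance* $V(\Pi)$ is the supremum of $\sum_{x\in S}s(x)^2$.

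**Definition 3.2 (Tree overlap).** Let $K=2$. A *shattered tree* is a finite rooted tree with the following properties:

- each internal node is labeled by a context and has two outgoing edges, labeled $0$ and $1$;
- for each root-to-leaf path, some $f\in\Pi$ takes the edge values of that path at its contexts.

Generate a path by fair coin flips, and let $q(x)$ be the probability that it visits $x$. The *tree overlap* is

$$
D(\Pi)=\sup_{\text{shattered trees}}\ \sum_x s(x)^2q(x)^2 .
$$

The sum is the expected total variance of the contexts shared by two independent paths. No context can occur twice on one path. A shattered set $S$ gives a tree with $q=\mathbf 1_S$, so $D\ge V$.

We also use the Gaussian width

$$
G(\zeta)=\mathbb E\max_{\pi\in\Pi}\sum_x\sqrt{\zeta(x)}\,s(x)\,g_{x,\pi(x)},
\qquad \Gamma(\Pi)=\sup_\zeta G(\zeta).
$$

For $K=2$, subtracting the terms of arm 1 gives

$$
G(\zeta)=\sqrt2\,\mathbb E\max_{f\in\Pi}Z(f),
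\qquad Z(v)=\sum_x\sqrt{\zeta(x)}\,s(x)\,g_x\,v(x).
\tag{1}
$$

### 3.2 Lower Bounds and Separations

The proofs for this section are in Appendix B. The first result holds for every two-armed class.

**Theorem 3.3 (Tree lower bound).** If $K=2$, then $\mathcal R(\Pi)\ge\frac15\Gamma(\Pi)\ge\frac19\sqrt{D(\Pi)}$.

The next result shows how much shattered sets can miss.

**Theorem 3.4 (Same shattered sets, different regret).** For all $K\ge2$ and $M\ge64$, there are a finite context set, a variance function, and classes $\Pi_0,\Pi_1$ with the following properties.

1. The classes shatter exactly the same sets. Both have $d_{\mathrm N}\le M$ and $2\le V\le6$.
2. $\mathcal R(\Pi_0)\le4$.
3. $\mathcal R(\Pi_1)\ge c\sqrt{\log M\log K}$, even if improper strategies are allowed.

If $K=2$, then in addition $D(\Pi_1)\ge c\log M$.

Thus any lower and upper bounds that depend only on shattered sets and variances must sometimes differ by a factor of order $\sqrt{\log M\log K}$. Without a bound on $M$, the rate in $T$ changes.

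**Corollary 3.5.** For $K=2$ there are classes $\Pi_0,\Pi_1$ on a countable context set, with the same variances, the same shattered sets and $V\le6$, such that for all $T\ge32$,

$$
\sup_\zeta\mathcal R_T(\Pi_0,\zeta)\le\frac{12B}{\sqrt T},
\qquad
\sup_\zeta\mathcal R_T(\Pi_1,\zeta)\ge c\sqrt{\frac{\log T}{T}} .
$$

Trees can also miss a factor, but an exponentially smaller one.

**Theorem 3.6.** For $K=2$ and every $M\ge M_0$, there are a variance function and a finite class with $d_{\mathrm N}(\Pi)\le M$ such that $\mathcal R(\Pi)\ge c\sqrt{D(\Pi)\log\log M}$.

## 4 The Strategies

Two standard strategies suffice for the upper bounds.

**Variance-proportional strategy.** Assign arm $a$ with probability $\sigma_a(X_t)^2/s(X_t)^2$. This is the target ratio of Kato et al. for $K\ge3$. Let $\widehat\mu_a(x)$ be the sample mean of arm $a$ at $x$, or zero if there is no observation. Recommend a maximizer over $\Pi$ of

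$$
\widehat Q(\pi)=\sum_x\zeta(x)\widehat\mu_{\pi(x)}(x).
$$

**Balanced strategy ($K=2$).** Assign each arm with probability $1/2$, and put $\Psi_t=2Y_t(\mathbf 1[A_t=2]-\mathbf 1[A_t=1])$. Recommend a maximizer over $\Pi$ of $\sum_t\Psi_tf(X_t)$. This strategy uses neither $\zeta$ nor $\sigma$.

**Proposition 4.1.** The variance-proportional strategy shows that $\mathcal R(\Pi)\le\Gamma(\Pi)$ for every $K$. For $K=2$, the balanced strategy satisfies $\mathbb E_P[R(\widehat\pi)]\le3B\,\Gamma(\Pi)/\sqrt T$ for every $T$, $\zeta$ and $P\in\mathcal P_\zeta$.

The proof is in Appendix C.

## 5 Regret Upper Bounds

**Theorem 5.1.** Suppose that $d_{\mathrm N}(\Pi)\le M$. For every variance function:

1. for every $K$, $\ \mathcal R(\Pi)\le\Gamma(\Pi)\le C\sqrt{V(\Pi)\log(2M)\log K}$;
2. for $K=2$, $\ \mathcal R(\Pi)\le\Gamma(\Pi)\le C\sqrt{D(\Pi)\log\log(4M)}$.

The proof is in Appendix D. Part 1 follows from standard entropy bounds. Part 2 rests on the following inequality, which turns the information in a random policy into a shattered tree.

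**Lemma 5.2.** Let $K=2$, let $f$ be a random element of $\Pi$, and let $x_1,\dots,x_n$ be distinct contexts. Then

$$
\sum_{i=1}^n s(x_i)^2\,H\big(f(x_i)\mid f(x_1),\dots,f(x_{i-1})\big)^2\le D(\Pi).
$$

Combining Theorem 5.1 with Theorems 3.4 and 3.6 gives the exact order of both gaps.

**Corollary 5.3.** Let $M\ge M_0$. Take suprema over context sets, variance functions and classes with $d_{\mathrm N}\le M$ and $V<\infty$. Then

$$
\sup\frac{\mathcal R^2}{V}\asymp\log M\,\log K\quad(K\ge2),
\qquad
\sup\frac{\mathcal R^2}{D}\asymp\log\log M\quad(K=2).
$$

**Remark (Constant variances).** If $K=2$ and $s\equiv1$, then $V\asymp D\asymp\mathcal R^2\asymp d_{\mathrm N}$, by Theorem 3.3, Proposition 4.1 and inequality (4) below. The two-armed separations are therefore caused entirely by heteroskedasticity.

**Remark (Uniformity).** Theorem 5.4 of Kato et al., whose variance factor is $\mathbb E_\zeta[s(X)]$, is stated for each fixed $P$. It does not hold uniformly in $P$. Take the two constant policies and two contexts with $\zeta=(\epsilon,1-\epsilon)$ and $s=(1,\epsilon)$. Then $\mathbb E_\zeta[s(X)]\le2\epsilon$, whereas Lemma B.1 gives $\liminf_T\sqrt T\,\mathcal R_T\ge c\sqrt\epsilon$.

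## 6 Conclusion

In terms of sample size, the shattered variance can understate the difficulty of policy learning by a factor of order $\log M\log K$, and by no more. For two arms, the tree overlap always gives a lower bound, and its largest possible shortfall has order $\log\log M$.

For $K\ge3$ we have determined the largest possible ratio $\mathcal R^2/V$, but not the regret of each class, and the upper bound uses known $\zeta$ and $\sigma$. We do not claim that the strategies of Section 4 are null consistent. Our separating classes are built at random, and it is open whether the separations occur in commonly used policy classes.

## Appendix A Related Work

**Policy learning.** The closest work is Kato et al. (2024), whose Theorems 3.3 and 3.4 give the lower bound displayed in Section 1. Kitagawa and Tetenov (2018), Athey and Wager (2021) and Zhou et al. (2023) bound regret by the product of a complexity measure and an outcome scale or variance. Athey and Wager also prove a variance-dependent lower bound with an adversarial context distribution. Our question is whether such bounds identify the worst case for each class and variance function.

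**Combinatorial dimensions.** Let $v(t)$ be the scale-sensitive dimension of a bounded real-valued class. Rudelson and Vershynin (2006) show that $\int\sqrt{v(t)}\,dt<\infty$ is sufficient for the uniform Donsker property, while $v(t)=O(t^{-2})$ is necessary. For the class $\{sf:f\in\Pi\}$ we have $v(t)\le V/t^2$, and our examples lie on this borderline. Their proof, following Mendelson and Vershynin (2003), uses separating trees as a step toward shattered sets. Talagrand (2004) separates infratype 2 from type 2, a Banach-space phenomenon analogous to Theorem 3.4.

**Trees.** Shattered trees are due to Littlestone (1988). Following a tree with random signs is a standard device in online lower bounds (Ben-David et al., 2009). The numbers $q(x)$ are the query probabilities studied by O'Donnell et al. (2005). We are not aware of earlier work on the tree overlap or on Lemma 5.2.

**Borrowed techniques.** Lemma B.1 combines a Gaussian-prior argument, used for fixed designs by Maiti et al. (2026), with the least favorable direction of Adusumilli (2022). The encoding of subsets as arms in Appendix B.2 is the example of Daniely et al. (2015) that separates the Natarajan and graph dimensions. It supplies the factor $\log K$. The union bounds in both constructions are of the kind used for random dispersers and extractors (Radhakrishnan and Ta-Shma, 2000). Inequality (6) and its use in chaining follow Russo and Zou (2016) and Asadi et al. (2018).

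## Appendix B Proofs of the Lower Bounds

### B.1 Proof of Theorem 3.3

**Lemma B.1.** For $K=2$ and every $\zeta$, $\ \liminf_T\sqrt T\,\mathcal R_T(\Pi,\zeta)\ge G(\zeta)/5$.

*Proof.* Draw $u_x=g_x/\sqrt{T\zeta(x)}$ for each $x$ in the support of $\zeta$. Given $X=x$, let

$$
W\sim N(u_x,1),\qquad Y^1=-\sigma_1(x)W,\qquad Y^2=\sigma_2(x)W .
$$

The history of any strategy is a function of $(X_t,W_t)_{t\le T}$ and an independent random seed. Put

$$
h(v)=\max_{f\in\Pi}\sum_x\sqrt{\zeta(x)}\,(\sigma_1(x)+\sigma_2(x))\,v_xf(x).
$$

Let $\widehat g$ be the posterior mean of $g$ given $(X_t,W_t)_{t\le T}$. The Bayes regret, multiplied by $\sqrt T$, is at least $\mathbb Eh(g)-\mathbb Eh(\widehat g)$.

Let $N_x$ be the number of occurrences of $x$. Given the contexts, the coordinates of $\widehat g$ are independent centered Gaussians with variances $N_x/(N_x+T\zeta(x))$. These variances are at most 1 and tend to $1/2$. Hence $\mathbb Eh(\widehat g)\to2^{-1/2}\mathbb Eh(g)$.

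Since $\sigma_1+\sigma_2\ge s$, and adding independent centered noise cannot decrease an expected maximum, (1) gives $\mathbb Eh(g)\ge G(\zeta)/\sqrt2$. Also $(1-2^{-1/2})/\sqrt2>1/5$.

The sampled law belongs to $\mathcal P_\zeta$ when $\max_x|u_x|\le1$, an event whose probability tends to one. The scaled regret is at most $\sum_x\sqrt{\zeta(x)}(\sigma_1(x)+\sigma_2(x))|g_x|$, so the complementary event contributes $o(1)$. ∎

The lemma gives $\mathcal R\ge\Gamma/5$. For the second inequality, fix a shattered tree with at least one internal node, and attach a consistent policy to each leaf. At a node labeled $x$, follow edge 1 exactly when $g_x>0$. Let $f$ be the policy at the leaf reached.

Whether $x$ is visited is determined by the coordinates other than $g_x$. If $x$ is not visited, $f$ does not depend on $g_x$. Therefore

$$
\mathbb E[g_xf(x)]=q(x)\,\mathbb E[(g_x)_+]\ge0.398\,q(x).
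$$

Choose $\zeta\propto s^2q^2$. Then (1) gives $G(\zeta)\ge0.56\,(\sum_xs(x)^2q(x)^2)^{1/2}$, and $0.56/5>1/9$. ∎

### B.2 Proof of Theorem 3.4

Set $k=\lfloor\log_2K\rfloor$, $L=\lfloor\log_{64}M\rfloor$ and $n_j=L\,32^j$.

**Contexts and variances.** There are $L$ levels. Level $j$ has $n_j$ cells, and each cell has $k$ contexts. We write a context as $(j,b,\ell)$, with $b\in[n_j]$ and $\ell\in[k]$.

Name $2^k$ of the arms by the subsets of $[k]$, and call $\emptyset$ the control. On level $j$, the control has variance $1/n_j$ and every other arm has variance $1/((K-1)n_j)$. Thus $s^2=2/n_j$.

**Policies.** A *pattern* $y_j$ of level $j$ assigns a subset $y_j(b)\subseteq[k]$ to each cell $b$. For $y=(y_1,\dots,y_L)$, define

$$
\pi_y(j,b,\ell)=\begin{cases}y_j(b)&\text{if }\ell\in y_j(b),\\ \emptyset&\text{otherwise.}\end{cases}
$$

For each $i<j$, each pattern $z$ of level $i$, each cell $b$ of level $j$ and each nonempty $A\subseteq[k]$, declare independently that $z$ *permits* $(j,b,A)$ with probability

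$$
2^{-k\beta_{j-i}},\qquad\text{where }\beta_d=2^{-d-1}.
$$

Let $\Pi_1$ consist of the policies $\pi_y$ such that $y_i$ permits $(j,b,y_j(b))$ whenever $i<j$ and $y_j(b)\ne\emptyset$.

**Step 1: many patterns permit little in common.** Put $r_d=2^{2d+3}$. Call the construction *good* if the following holds for all $i<j$, with $d=j-i$: no pattern of level $j$ with at least $2^{-d}n_j$ nonempty entries has all these entries permitted by each of $r_d$ distinct patterns of level $i$.

For fixed $i<j$, the number of choices of these patterns is at most $2^{kn_j+kn_ir_d}\le2^{2kn_j}$, because $n_ir_d=8^{1-d}n_j$. Each choice violates the condition with probability at most

$$
2^{-k\beta_dr_d2^{-d}n_j}=2^{-4kn_j}.
$$

The construction therefore fails to be good with probability at most $\sum_jj\,2^{-2n_j}<10^{-3}$.

**Step 2: shattered sets are light.** Let $S$ be shattered by $\Pi_1$, and let $S_j$ be its part in level $j$. At each $x\in S$, one of the two named arms is a nonempty set $A_x$. Choosing $A_x$ at $x$ determines the policy on the whole cell of $x$. Hence $S$ has at most one context in each cell, and

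$$
d_{\mathrm N}(\Pi_1)\le\sum_jn_j\le2L\,32^L\le M .
$$

Suppose that the construction is good. Let $i$ be the first level with $|S_i|\ge2L+1$, if there is one. For $j>i$, fix the arms $A_x$ on $S_j$ and vary the selection on $S_i$. This produces at least $2^{2L+1}\ge r_{j-i}$ distinct patterns of level $i$. Each of them permits $A_x$ in the cell of $x$ for all $x\in S_j$. Therefore $|S_j|<2^{-(j-i)}n_j$.

Whether or not such an $i$ exists,

$$
\sum_j\frac{|S_j|}{n_j}\le\sum_j\frac{2L}{n_j}+1+\sum_{d\ge1}2^{-d}\le3 .
$$

So $V\le6$. Any pattern of level 1 can be completed by empty patterns. Thus a set with one context in each cell of level 1 is shattered, and $V\ge2$.

**Step 3: the class fits random signs.** Let $\zeta(x)=1/(Lkn_j)$ on level $j$, and let $\varepsilon_x$ be independent uniform signs. Choose $y_1,y_2,\dots$ in order. In cell $b$ of level $j$, let $E=\{\ell:\varepsilon_{(j,b,\ell)}=1\}$. Take $y_j(b)$ to be a largest nonempty subset of $E$ permitted by all of $y_1,\dots,y_{j-1}$, with ties broken by a fixed rule. If there is none, take $\emptyset$. Then $\pi_y\in\Pi_1$. Define

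$$
\Phi=\mathbb E_\varepsilon\sum_x\zeta(x)\,\varepsilon_x\,\mathbf 1[\pi_y(x)\ne\emptyset]\in[0,1].
$$

The patterns $y_1,\dots,y_{j-1}$ are independent of the signs on level $j$ and of the permissions for level $j$. Given these patterns, the nonempty sets $A$ are available in cell $b$ independently, each with probability at least $2^{-k/2}$.

With probability at least $1/2$, we have $|E|\ge k/2$. In that case $E$ has at least $2^{k/2-1}$ subsets of size at least $k/4$. One of them is available with probability at least $1-e^{-1/2}$. Averaging over the construction gives

$$
\mathbb E\Phi\ge(1-e^{-1/2})/8>0.049 .
$$

By Step 1, some good construction has $\Phi\ge\delta:=1/25$. Fix it.

**Step 4: regret.** Let $T\ge Lkn_L$ and $\Delta=\delta\sqrt{Lk/T}$. Use Gaussian outcomes. Give the control mean $-\Delta\varepsilon_x$ at $x$, and give all other arms mean zero. Since $\Delta^2\le1/n_L$, these laws belong to $\mathcal P_\zeta$. Up to a term that does not depend on $\pi$,

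$$
Q(\pi)=\Delta\sum_x\zeta(x)\,\varepsilon_x\,\mathbf 1[\pi(x)\ne\emptyset].
$$

Consider two sign vectors that differ only at a context $x$ of level $j$. For any strategy, the chain rule bounds the Kullback–Leibler divergence between the two laws of the history by

$$
T\zeta(x)\cdot\frac{(2\Delta)^2n_j}{2}=2\delta^2 .
$$

By Pinsker's inequality their total variation distance is at most $\delta$. Hence $\mathbb E\big[\varepsilon_x\mathbf 1[\widehat\pi(x)\ne\emptyset]\big]\le\delta/2$, even for improper strategies. The regret, averaged over $\varepsilon$, is at least

$$
\Delta\Big(\Phi-\frac\delta2\Big)\ge\frac1{1250}\sqrt{\frac{Lk}{T}} .
\tag{2}
$$

This proves part 3.

When $K=2$, the procedure in Step 3 follows a shattered tree, namely the one that queries every permitted context, level by level. For this tree $\Phi=\frac12\sum_x\zeta(x)q(x)$. Since $s^2=2L\zeta$, Jensen's inequality gives $D(\Pi_1)\ge8L\Phi^2\ge c\log M$.

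**Step 5: the second class.** For each set $S$ shattered by $\Pi_1$, including the empty set, put into $\Pi_0$ the policy that uses arm $\{1\}$ on $S$ and the control elsewhere. Subsets of shattered sets are shattered, so the two classes shatter the same sets. The class $\Pi_0$ uses only two arms, so (1) applies to it. By the Cauchy–Schwarz inequality, for every $\zeta$,

$$
G(\zeta)=\sqrt2\,\mathbb E\max_S\sum_{x\in S}\sqrt{\zeta(x)}\,s(x)g_x
\le\sqrt{2V}\ \mathbb E\Big(\sum_x\zeta(x)g_x^2\Big)^{1/2}\le4 .
$$

Proposition 4.1 gives part 2. ∎

### B.3 Proof of Corollary 3.5

Take the disjoint union of the context sets above, for $K=2$ and all $L\ge1$. Let $\Pi_1$ consist of the policies from each construction, extended by the control outside their own component. Some policy must treat every point of a shattered set, so each shattered set lies in one component. Hence $V\le6$.

Define $\Pi_0$ as in Step 5. Then $\Gamma(\Pi_0)\le4$, and the balanced strategy gives the first bound. For the second, apply (2) with the largest $L$ such that $L^2\,32^L\le T$. ∎

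### B.4 Proof of Theorem 3.6

Let $\kappa\ge4$ be an integer, and set

$$
L=2^\kappa,\qquad n_j=L^{5j},\qquad N=n_L^3,\qquad r=L^3,\qquad t_j=n_j/L^2 .
$$

**Construction.** There are $L$ levels $\mathcal X_1,\dots,\mathcal X_L$, each with $N$ contexts. On $\mathcal X_j$ both arms have variance $1/(2n_j)$, so $s^2=1/n_j$.

For each $k\in[\kappa]$, level $j$ has $2^kn_j$ *switches* of type $k$. A configuration $y=(y_1,\dots,y_L)$ turns each switch on or off. Its prefix $y_{<j}$ consists of $b_j\le4n_j/L^4$ bits.

For each $j$, each value of $y_{<j}$ and each $x\in\mathcal X_j$, independently wire $x$ to at most one switch of level $j$. Each switch of type $k$ is chosen with probability $4^{-k}/n_j$. We say that $x$ has the type of its switch under that prefix. Thus it has type $k$ with probability $2^{-k}$.

Set $f_y(x)=1$ if, under $y_{<j}$, the context $x$ is wired to a switch that is on in $y_j$. Otherwise set $f_y(x)=0$. Let $\Pi$ consist of all $f_y$. Then $d_{\mathrm N}(\Pi)\le\log_2|\Pi|\le4L^{5L+1}$.

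**Step 1: a regular wiring.** Some wiring has both of the following properties.

(a) Under every prefix, every switch of level $j$ and type $k$ is wired to at least $4^{-k}N/(2n_j)$ contexts.

(b) For all $j,k$ and every set $Y$ of at most $r$ values of $y_{<j}$, fewer than $t_j$ contexts of $\mathcal X_j$ have type $k$ under at least $6\cdot2^{-k}r$ members of $Y$.

For (a), each switch and prefix fails with probability at most $\exp(-n_L^2/(8L^2))$, by the Chernoff bound. There are at most $4Ln_L2^{n_L}$ such pairs.

For (b), use the Chernoff bound $\mathbb P(U\ge u)\le2^{-u}$, valid for a binomial variable $U$ and $u\ge6\,\mathbb EU$. For fixed $j,k,Y$, each context reaches the threshold with probability at most $2^{-6L^2}$, independently of the others. There are at most $2^{(b_j+1)r}\le2^{5Lt_j}$ sets $Y$, and at most $N^{t_j}=2^{15L\kappa t_j}$ sets of $t_j$ contexts. Since $\kappa\ge4$, the failure probability for each pair $j,k$ is at most

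$$
2^{t_j(5L+15L\kappa-6L^2)}\le2^{-t_jL^2}.
$$

All these failure probabilities sum to less than one. Fix a wiring that satisfies (a) and (b).

**Step 2: the regret is large.** Let $\zeta$ be uniform on all contexts. Proceed level by level, and turn a switch on when the sum of $g_x$ over its contexts is positive. The prefix $y_{<j}$ is independent of the Gaussians on $\mathcal X_j$. By (a), a switch of level $j$ and type $k$ contributes at least

$$
\frac{0.398}{\sqrt{LNn_j}}\sqrt{\frac{4^{-k}N}{2n_j}}\ \ge\ \frac{2^{-k}}{4n_j\sqrt L}
$$

to $\mathbb EZ(f_y)$. Summing over switches and applying Lemma B.1 gives $\mathcal R(\Pi)\ge c\kappa\sqrt L$.

**Step 3: a counting bound for trees.** Fix a shattered tree and attach a consistent configuration to each leaf. A random path then yields a random $y$. Let $O$ be the set of contexts at which the path takes edge 1, so that $q(x)=2\,\mathbb P(x\in O)$.

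Let $F$ be a random set of contexts, taking at most $2^m$ values, on which $f_y\equiv1$. We claim that

$$
\mathbb E|O\cap F|\le m+2 .
\tag{3}
$$

For a fixed set, the probability that the path visits it at least $u$ times and takes edge 1 at the first $u$ visits is at most $2^{-u}$. Hence $\mathbb P(|O\cap F|\ge u)\le\min\{1,2^{m-u}\}$. Summing over $u\ge1$ proves (3).

Let $O_{j,k}$ be the set of contexts in $O\cap\mathcal X_j$ that have type $k$ under $y_{<j}$. The set of type-$k$ contexts of level $j$ at which $f_y=1$ is determined by $b_j+2^kn_j$ bits. So (3) gives

$$
\mathbb E|O_{j,k}|\le2^{k+1}n_j,\qquad \mathbb E|O\cap\mathcal X_j|\le4Ln_j .
$$

**Step 4: the overlap is small.** Call a prefix *frequent* if its probability exceeds $1/r$. The empty prefix is frequent, and so is every initial part of a frequent prefix. Let $J\in\{1,\dots,L+1\}$ be the largest $j$ for which $y_{<j}$ is frequent. For $x\in\mathcal X_j$, write

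$$
\mathbb P(x\in O)=\alpha(x)+\beta(x)+\gamma(x),
$$

where the three terms correspond to $J>j$, $J=j$ and $J<j$. Sums over $x$ in the three cases below run over $\mathcal X_j$.

*The case $J>j$.* Here $f_y$ on $\mathcal X_j$ is determined by one of fewer than $r$ frequent prefixes. Apply (3) with $F=\{x\in\mathcal X_j:f_y(x)=1\}$ on this event and $F=\emptyset$ otherwise. This gives

$$
\sum_x\alpha(x)^2\le\sum_x\alpha(x)\le\log_2r+2\le n_j .
$$

*The case $J=j$.* We have $\beta(x)\le\mathbb P(J=j)$ and $\sum_x\beta(x)\le4Ln_j$. Hence

$$
\sum_x\beta(x)^2\le4Ln_j\,\mathbb P(J=j).
$$

*The case $J<j$.* Write $\gamma=\sum_k\gamma_k$, where $\gamma_k(x)=\mathbb P(J<j,\ x\in O_{j,k})$. Then $\gamma_k(x)$ is at most the total probability of the infrequent prefixes under which $x$ has type $k$.

The probabilities of the infrequent prefixes form a vector with entries in $[0,1/r]$ and sum at most one. It is therefore a convex combination of vectors $r^{-1}\mathbf 1_Y$ with $|Y|\le r$. By (b) and convexity,

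$$
\sum_x\big(\gamma_k(x)-6\cdot2^{-k}\big)_+\le t_j .
$$

Put $\bar\gamma_k=\min\{\gamma_k,6\cdot2^{-k}\}$. The remainder $\gamma-\sum_k\bar\gamma_k$ takes values in $[0,1]$, so its sum of squares is at most $\kappa t_j\le n_j$. Using $\sum_x\bar\gamma_k(x)\le2^{k+1}n_j$, we also obtain

$$
\sum_x\Big(\sum_k\bar\gamma_k(x)\Big)^2
\le2\sum_{k\le k'}2^{k+1}n_j\cdot6\cdot2^{-k'}\le48\kappa n_j .
$$

Divide the four bounds on sums of squares by $n_j$ and sum over $j$. Since the tree was arbitrary,

$$
D(\Pi)\le16\,(L+4L+L+48\kappa L)\le C\kappa L .
$$

With Step 2, this gives $\mathcal R(\Pi)^2\ge c\kappa D(\Pi)$. Finally, choose the largest $\kappa$ with $4L^{5L+1}\le M$. For $M\ge M_0$ it satisfies $\kappa\ge4$ and $\kappa\ge c\log\log M$. ∎

## Appendix C Proof of Proposition 4.1

**Variance-proportional strategy.** Put

$$
\eta_{x,a}=\sqrt{T\zeta(x)}\,\big(\widehat\mu_a(x)-\mu_a(x)\big)/s(x).
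$$

Given the contexts and assignments, the sample means are independent. The number of observations of $(x,a)$ is binomial with mean $T\zeta(x)\sigma_a(x)^2/s(x)^2$.

Along any sequence $P_T\in\mathcal P_\zeta$, the moment bound and Lyapunov's theorem show that $(\eta_{x,a})$ converges in law to $(g_{x,a})$. Its second moments are bounded. Indeed, $|\mu_a|\le B\sigma_a$, and a binomial variable $U$ satisfies $\mathbb E[U^{-1};U\ge1]\le2/\mathbb EU$ and $\mathbb P(U=0)\le1/\mathbb EU$. Expectations of Lipschitz functions of $\eta$ therefore converge.

For an optimal policy $\pi^*$, the inequality $\widehat Q(\widehat\pi)\ge\widehat Q(\pi^*)$ gives

$$
\sqrt T\,R(\widehat\pi)\le
\max_{\pi\in\Pi}\sum_x\sqrt{\zeta(x)}\,s(x)\,\eta_{x,\pi(x)}
-\sum_x\sqrt{\zeta(x)}\,s(x)\,\eta_{x,\pi^*(x)} .
$$

The expectation of the right side tends to $G(\zeta)$. Choosing $P_T$ nearly least favorable proves the first claim.

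**Balanced strategy.** We have $\mathbb E[\Psi_t\mid X_t]=\mu_2(X_t)-\mu_1(X_t)$ and $\mathbb E[\Psi_t^2\mid X_t]\le2B^2s(X_t)^2$. Let $g'_t$ be independent standard Gaussians. Symmetrization, followed by the comparison of random signs with Gaussians, gives

$$
\mathbb E R(\widehat\pi)\le\frac3T\,\mathbb E\max_{f\in\Pi}\sum_tg'_t\Psi_tf(X_t),
$$

because $2/\mathbb E|g'_t|<3$.

Let $\Lambda=\sum_t\Psi_t^2/s(X_t)^2$. If $\Lambda>0$, let $\zeta'$ give mass $\Lambda^{-1}\sum_{t:X_t=x}\Psi_t^2/s(x)^2$ to $x$. By (1), the expected maximum given the data is $\sqrt{\Lambda/2}\,G(\zeta')\le\sqrt{\Lambda/2}\,\Gamma(\Pi)$. If $\Lambda=0$, it is zero. Since $\mathbb E\Lambda\le2B^2T$, the second claim follows. ∎

## Appendix D Proofs of the Upper Bounds

We use the following standard result.

**Covering bound.** Suppose that a class has Natarajan dimension at most $m$. For every finitely supported probability $\nu$ and every $\epsilon\in(0,1]$, it has a subset of at most $(2K/\epsilon)^{Cm}$ policies such that each policy differs from one of them on a set of $\nu$-measure at most $\epsilon$.

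We call such a subset an $\epsilon$-cover. For $K=2$, see Haussler (1995). In general, Haussler and Long (1995) bound the number of restrictions to $n$ points by $\sum_{i\le m}\binom ni\binom K2^i$. The covering bound follows because $N$ policies that are $\epsilon$-separated remain distinct on some $\lceil2\log N/\epsilon\rceil$ points sampled from $\nu$.

With Dudley's entropy integral, the covering bound gives, for any finitely supported weights $w$,

$$
\mathbb E\max_\pi\sum_xw_x\,g_{x,\pi(x)}\le C\|w\|_2\sqrt{m\log K}.
\tag{4}
$$

In both parts of Theorem 5.1, fix $\zeta$ and restrict the class to its support. Delete the contexts at which all policies agree, since they contribute nothing to $G(\zeta)$. Every remaining singleton is shattered, so $s(x)^2\le V$. We may assume that the claimed upper bound is finite.

### D.1 Proof of Theorem 5.1, Part 1

Let $J=\lceil\log_2M\rceil$. For $1\le j\le J$, put $\mathcal X_j=\{x:2^{-j}V<s(x)^2\le2^{1-j}V\}$. The Natarajan dimension on $\mathcal X_j$ is at most $2^j$. On the remaining set $\mathcal X_0$, the dimension is at most $M$ and $s^2\le V/M$. Applying (4) to each part gives

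$$
G(\zeta)\le C\sum_{j=0}^J\sqrt{\zeta(\mathcal X_j)\,V\log K}\le C\sqrt{(J+1)V\log K}.\qquad∎
$$

### D.2 Proof of Lemma 5.2

Let $h_i$ be the $i$th conditional entropy in the statement. For a history $z_{<i}$ of positive probability, let $p_i(z_{<i})\le1/2$ be the conditional probability of the less likely value of $f(x_i)$.

Draw independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, and generate $z_1,\dots,z_n$ in order:

- if $\xi_i<2p_i(z_{<i})$, query $x_i$ and choose $z_i$ by a fair coin;
- otherwise, make no query and give $z_i$ its more likely value.

For fixed $\xi$, every history generated has positive probability under the law of $f$. So the queries form a shattered tree. Let $q_\xi$ be its visiting probabilities.

When $\xi$ is random, the less likely value is chosen with probability exactly $p_i$. Hence $z$ has the law of $(f(x_1),\dots,f(x_n))$. The history $z_{<i}$ is independent of $\xi_i$, so

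$$
\mathbb E[q_\xi(x_i)\mid\xi_i=u]=\mathbb P(2p_i>u)=:F_i(u).
$$

By Jensen's inequality, $\mathbb E[q_\xi(x_i)^2]\ge\int_0^1F_i(u)^2\,du$.

Let $\varphi$ be the binary entropy function. Then

$$
h_i=\mathbb E\varphi(p_i)=\int_0^1\tfrac12\varphi'(u/2)\,F_i(u)\,du .
$$

We have $0\le\varphi'(u/2)\le\log(2/u)$ and $\frac14\int_0^1\log^2(2/u)\,du<1$. The Cauchy–Schwarz inequality gives $h_i^2\le\int_0^1F_i(u)^2\,du$. Therefore

$$
\sum_is(x_i)^2h_i^2\le\mathbb E_\xi\sum_is(x_i)^2q_\xi(x_i)^2\le D.\qquad∎
$$

### D.3 Proof of Theorem 5.1, Part 2

Let $f$ be a maximizer of the process $Z$ in (1), and write $\|v\|^2=\sum_x\zeta(x)s(x)^2v(x)^2$. We must bound $\mathbb EZ(f)$. Recall that $s^2\le V\le D$.

**Step 1: a greedy description of $f$.** Order the $n$ contexts so that $x_i$ maximizes

$$
s(x)^2\,H\big(f(x)\mid f(x_1),\dots,f(x_{i-1})\big)
$$

among the contexts not yet chosen. Write the maximum as $r_i=s(x_i)^2h_i$, and put $r_{n+1}=0$. Conditioning reduces entropy, so $r_i$ is nonincreasing. Lemma 5.2 gives $\sum_ir_ih_i\le D$.

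Let $H_i=h_1+\dots+h_i$. For an integer $m\ge0$, let $i(m)$ be the first index with $H_i\ge2^m$, or $n$ if there is none. Put $U_m=\{x_1,\dots,x_{i(m)}\}$ and $\rho_m=r_{i(m)+1}$, and write $f_{U_m}$ for the restriction of $f$. Then

$$
H(f_{U_m})\le2^{m+1},\qquad
\max_xs(x)^2H\big(f(x)\mid f_{U_m}\big)\le\rho_m,\qquad
\sum_{m\ge0}2^m\rho_m\le2D .
\tag{5}
$$

The first two statements follow from the definitions and $h_i\le\log2$. For the third, set $r(u)=r_i$ on $(H_{i-1},H_i]$ and $r(u)=0$ for $u>H_n$. Then $\int_0^\infty r\le D$, and $r\ge\rho_m$ on $(2^{m-1},2^m]$.

**Step 2: approximations.** Let $L=\lceil2\log_2(2M)\rceil$. We construct functions $v_m$ of $f$ with $H(v_m)\le C2^m$, and write $\delta_m^2=\mathbb E\|f-v_m\|^2$. For $0\le m\le L$, split the contexts into three sets.

- *Low variance: $s(x)^2\le2^{-m}D/L^2$.* Put $v_m(x)=0$. These contexts contribute at most $2^{-m}D/L^2$ to $\delta_m^2$.

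- *High variance: $s(x)^2>2^{-m}DL$.* Since $V\le D$, the dimension of the class on this set is at most $2^m/L$. Replace $f$ there by a nearest member of a $4^{-L}$-cover, under $\zeta$ conditioned on the set. The cover has log-cardinality at most $C2^m$. The contribution to $\delta_m^2$ is at most $4^{-L}D$.

- *The remaining set $I_m$.* Put $v_m(x)=\mathbb E[f(x)\mid f_{U_m}]$. By (5) and the inequality $p(1-p)\le\varphi(p)$, the contribution is at most $\rho_m\zeta(I_m)$.

The first statement of (5) and the size of the cover give $H(v_m)\le C2^m$.

For $m>L$, let $v_m$ be a nearest member of an $\exp(-2^{m/2})$-cover of the whole class under $\zeta$. Since $M\le2^{m/2}$, again $H(v_m)\le C2^m$. Also $\delta_m^2\le D\exp(-2^{m/2})$. The support is finite, so $v_m=f$ for all large $m$.

**Step 3: chaining.** Any random vector $v$ with finitely many values satisfies

$$
\mathbb EZ(v)\le\sqrt{2H(v)\,\mathbb E\|v\|^2}.
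\tag{6}
$$

To see this, let $p=\mathbb P(v=u)>0$. Jensen's inequality gives, for all $\lambda>0$,

$$
\lambda\,\mathbb E[Z(u)\mid v=u]\le\lambda^2\|u\|^2/2+\log(1/p).
$$

Hence $\mathbb E[Z(u)\mid v=u]\le\|u\|\sqrt{2\log(1/p)}$. Averaging over $u$ and applying the Cauchy–Schwarz inequality proves (6).

Put $v_{-1}=0$, so that $\delta_{-1}\le\sqrt D$. Applying (6) to each difference $v_m-v_{m-1}$ gives

$$
\mathbb EZ(f)\le C\sum_{m\ge0}2^{m/2}(\delta_m+\delta_{m-1})
\le C\sqrt D+C\sum_{m\ge0}2^{m/2}\delta_m .
$$

The terms with $m>L$ sum to at most $C\sqrt D$. The others satisfy

$$
\sum_{m=0}^L2^{m/2}\delta_m
\le(L+1)\big(L^{-1}+2^{-L/2}\big)\sqrt D+\sum_{m=0}^L\sqrt{2^m\rho_m\,\zeta(I_m)} .
$$

A context belongs to $I_m$ only if $L^{-2}<2^ms(x)^2/D\le L$. This holds for at most $1+3\log_2L$ values of $m$. By (5) and the Cauchy–Schwarz inequality, the last sum is at most $\sqrt{2D(1+3\log_2L)}$.

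Thus $G(\zeta)\le C\sqrt{D\log\log(4M)}$ for every $\zeta$. Proposition 4.1 completes the proof. ∎
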